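\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Var}{\mathrm{Var}}

\title{A short proof that the coefficient of variation of decision times
decreases for unbiased drift-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a result of Srivastava, Holmes and Simen on a
diffusion with constant positive drift, started midway between two
thresholds. The coefficient of variation (CV) of its decision time decreases
strictly from $\sqrt{2/3}$ as the normalized threshold $k$ grows, and it
stays below the single-threshold value $1/\sqrt{k}$. We read all three
assertions from the identity $\CV^2=2\int_0^1(\sinh ku/\sinh k)^2\,du$.
Monotonicity reduces to the fact that this same integral is positive. The
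proof uses no series expansion, and the moments it needs are derived in a
few lines.

\vspace{0.3cm}
\textbf{Classification:} Decision theory

\textbf{Running title:} CVs of unbiased diffusion processes
\end{abstract}

\section{Introduction}

In this paper we study the relative variability of the decision time (DT) in
the drift-diffusion model (DDM)
\begin{equation}\label{e.ddm}
dx=a\,dt+\sigma\,dW,\qquad x(0)=0,
\end{equation}
where $x(t)$ is the net evidence for one of two alternatives, $a$ and
$\sigma$ are positive constants, and $W$ is a standard Wiener process. The
single-threshold model responds when $x$ first reaches a level $z>0$. The
double-threshold model responds when $x$ first reaches either $z$ or $-z$,
so its starting point is unbiased. See \cite{Bogacz,Ratcliff} for the use of
such models in psychology.

The mean and variance of DT are well known \cite{Bogacz,WGM}, and martingale
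derivations of the moments can be found in \cite{SDR,SFCLS}. Srivastava,
Holmes and Simen \cite[Proposition~5.1]{SHS} proved that the
double-threshold CV decreases from $\sqrt{2/3}$ as $az/\sigma^2$ grows and
is smaller than the single-threshold CV. Their argument is the only proof of
this proposition that we know of in the literature. It obtains the variance
from a boundary value problem, differentiates $\CV^2$, and finds the sign of
the derivative by computing ten Taylor coefficients and controlling the rest
with three further inequalities. The limit and the upper bound are treated
separately.

Here we write $\CV^2$ as the integral of a square, after which each
assertion takes a line or two. The ingredients are classical. We compute
moments by the change of measure that Geng and Markowsky \cite{GM} used to
compare exit times at different drift rates. The monotonicity of the
integrand, which we reprove, is a known calculus exercise
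(e.g.\ \cite{Purdue}). Our contribution is to reduce the proposition to this
integrand, and to observe that positivity of the integral already makes the
integrand monotone. We record the moments in
\S\S\ref{s.single}--\ref{s.double}, and in \S\ref{s.cvs} we state the
proposition and compare our proof with other routes. Two brief appendices
contain the proofs. No result of \cite{SHS} is assumed.

\subsection*{Notation and units}

Measuring evidence in units of $z$ and time in units of $z^2/\sigma^2$ turns
Eqn.~\eqref{e.ddm} into
\[
dx=k\,dt+dW,\qquad x(0)=0,\qquad k=\frac{az}{\sigma^2},
\]
with thresholds at $1$ or at $\pm1$. The normalized threshold $k$, called
$k_z$ in \cite{SHS}, is now the drift rate. In either model we write $\tau$
for the DT in these units, $\E_k$ for expectation under drift $k$, and
$m(k)=\E_k[\tau]$. The ratio $\CV=\sqrt{\Var[\tau]}/m$ is unaffected by the
change of units.

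\section{The single-threshold DDM}\label{s.single}

In both models the mean DT determines the CV. Specifically, we show in
Appendix~\ref{a.moments} that
\begin{equation}\label{e.rule}
\CV^2=\frac1k\,\frac{d}{dk}\left(\frac{1}{m(k)}\right),\qquad k>0,
\end{equation}
and the same calculation gives the two means. With one threshold $m(k)=1/k$,
and so
\begin{equation}\label{e.single}
\CV=1/\sqrt{k}.
\end{equation}

\section{The double-threshold DDM: An integral for the CV}\label{s.double}

With two thresholds $m(k)=(\tanh k)/k$. Let $F(k)$ denote the CV of this
model, and put
\[
h(k)=1/m(k)=k\coth k .
\]
Eqn.~\eqref{e.rule} and the elementary integral
$2\int_0^k\sinh^2t\,dt=\sinh k\cosh k-k$ give, with $t=ku$,
\begin{equation}\label{e.key}
\boxed{\;F(k)^2=\frac{h'(k)}{k}
=\frac{\sinh k\cosh k-k}{k\sinh^2k}
=2\int_0^1\left(\frac{\sinh ku}{\sinh k}\right)^{2}du .\;}
\end{equation}
Multiplying the numerator and denominator of the closed form by $4e^{-2k}$
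yields the expression used in \cite{SHS}, which appears in
Eqn.~\eqref{e.bound} below.

\section{Behavior of CVs}\label{s.cvs}

We can now state the result of \cite[Proposition~5.1]{SHS}.

\begin{prop}\label{CVprop}
{\em CVs for an unbiased starting point.} For the process \eqref{e.ddm}, the
double-threshold CV $F(k)$ is strictly decreasing on $(0,\infty)$, and it
extends continuously to $F(0)=\sqrt{2/3}$. For every $k>0$ it is strictly
less than the single-threshold CV of Eqn.~\eqref{e.single}:
\begin{equation}\label{e.bound}
F(k)=\frac{\sqrt{\frac1k\left(1-e^{-4k}-4ke^{-2k}\right)}}{1-e^{-2k}}
<\frac{1}{\sqrt k}.
\end{equation}
\end{prop}

Appendix~\ref{a.proof} deduces this from Eqn.~\eqref{e.key} alone.

Two known results could also be used to shorten the original proof, and it
is useful to see what each requires. First, differentiating the closed form
gives
\[
(F^2)'(k)=-\frac{\cosh k}{\sinh^3k}
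\left[\left(\frac{\sinh k}{k}\right)^2+\frac{\tanh k}{k}-2\right].
\]
Positivity of the bracket is Zhu's hyperbolic Wilker inequality \cite{Zhu}.
It is equivalent to $(F^2)'<0$, so quoting it would only move the work
elsewhere. Proving it means dealing with a cancellation, since the bracket
vanishes to fourth order at $k=0$, and the limit and the upper bound then
remain to be shown. Second, Euler's partial fraction expansion of $\coth$
gives $F^2=4\sum_{n\ge1}n^2\pi^2/(k^2+n^2\pi^2)^2$. This exhibits the
monotonicity, but it rests on that expansion, uses $\sum n^{-2}=\pi^2/6$ for
the limit, and needs another argument for the bound. In contrast,
Eqn.~\eqref{e.key} requires only an antiderivative of $\sinh^2$, and it
serves for all three assertions.

\section{Conclusion}

We proved the monotonicity, the zero-drift limit and the single-threshold
bound for the CV of the unbiased DDM from one integral. The expressions are
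collected in Table~\ref{t.summary}. In terms of the model, the proof of
monotonicity has two steps: the mean DT falls with drift because the
variance is positive, and the CV falls because the mean does. Like the
original proposition, ours makes no claim about biased starting points or
parameters that vary between trials.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{One threshold} & \textbf{Two thresholds}\\ \hline
Mean & $1/k$ & $(\tanh k)/k$\\ \hline
$\CV^2$ & $1/k$ & $2\int_0^1(\sinh ku/\sinh k)^2\,du$\\ \hline
$\CV^2$ as $k\to0^+$ & $\infty$ & $2/3$\\ \hline
\end{tabular}
\caption{Decision times for $x(0)=0$, in units of $z^2/\sigma^2$.}
\label{t.summary}
\end{table}

\section*{Appendices}
\appendix

\section{Method for computation of moments}\label{a.moments}

We use the Cameron--Martin--Girsanov formula in the following standard form
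\cite[\S3.5]{KS}. If a stopping time $\tau$ is almost surely finite under
both drift $k$ and drift $0$, then for every measurable $g\ge0$
\[
\E_k[g(\tau)]=\E_0\big[g(\tau)\,e^{kx(\tau)-k^2\tau/2}\big].
\]
Both of our DTs qualify, because $\limsup_{t\to\infty}x(t)=+\infty$ almost
surely when $k\ge0$.

With one threshold, $e^{kx(\tau)}=e^k$. With two, the reflection
$x\mapsto-x$ preserves $\tau$ and the driftless law, so $e^{kx(\tau)}$ may
be replaced by $\cosh(kx(\tau))=\cosh k$. Thus, writing $s=k^2/2$,
\begin{equation}\label{e.tilt}
\E_k[g(\tau)]=c\,\E_0[g(\tau)e^{-s\tau}],
\qquad\text{where } c=e^k \text{ or } c=\cosh k \text{, respectively.}
\end{equation}
Let $L(s)=\E_0[e^{-s\tau}]$. For $s>0$ we may differentiate under the
expectation, since each $\tau^ne^{-s\tau}$ is bounded, locally uniformly in
$s$. Taking $g(\tau)=1,\tau,\tau^2$ in Eqn.~\eqref{e.tilt} gives $c=1/L$,
$m=-L'/L$ and $\E_k[\tau^2]=L''/L$. Hence
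\[
m=\frac{d}{ds}\log c,\qquad
\Var[\tau]=\frac{L''}{L}-\Big(\frac{L'}{L}\Big)^2=-\frac{dm}{ds},\qquad
\CV^2=\frac{d}{ds}\Big(\frac1m\Big).
\]
Since $\frac{d}{ds}=\frac1k\frac{d}{dk}$, the first formula gives the means
$1/k$ and $(\tanh k)/k$, and the last is Eqn.~\eqref{e.rule}.

Monotone convergence in Eqn.~\eqref{e.tilt} also shows that
$\E_k[\tau^n]\to\E_0[\tau^n]$ as $k\to0^+$. The limit $F(0)$ is therefore
the CV of the driftless double-threshold model itself.

\section{Proof of Proposition~\ref{CVprop}}\label{a.proof}

\emph{Monotonicity.} The integral in Eqn.~\eqref{e.key} is positive, so
$h'>0$ on $(0,\infty)$. Therefore, for $0<u<1$,
\[
\frac{\partial}{\partial k}\log\frac{\sinh ku}{\sinh k}
=u\coth ku-\coth k=\frac{h(ku)-h(k)}{k}<0 .
\]
The integrand in Eqn.~\eqref{e.key} thus decreases strictly with $k$, and so
does $F$.

\medskip\noindent
\emph{Limit.} As $k\to0^+$, the ratio $\sinh ku/\sinh k$ stays in $[0,1]$
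and tends to $u$. By bounded convergence,
\[
F(k)^2\to2\int_0^1u^2\,du=\frac23 .
\]

\noindent
\emph{Upper bound.} Since $0<\sinh t<\cosh t$ for $t>0$,
\[
kF(k)^2=\frac{1}{\sinh^2k}\int_0^k2\sinh^2t\,dt
<\frac{1}{\sinh^2k}\int_0^k2\sinh t\cosh t\,dt=1 . \qquad\Box
\]

\end{document}
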